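\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf Maximal inequalities for families of multipliers and contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a set of multipliers $U\subset[-1,1]^I$, the maximal inequality
$\E\sup_{u\in U}\|\sum u_iX_i\|\le K\E\|\sum X_i\|$ for independent symmetric
vectors is a statement about norms of linear forms. We ask for which $U$ it
extends to arbitrary functions of random signs, with $u$ acting as a noise
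operator. For every $1<p<\infty$ and $0<\rho<1$ we show that the maximal
operator of $\rho U$ is bounded on $L_p$ if and only if the scalar Rademacher
constant $R(U)$ is finite. The logarithm of its norm is $R(U)^2$ up to factors
depending only on $p$ and $\rho$. We deduce this from the same two-sided,
dimension-free estimate for the Mehler operators of any countable family of
contractions of $\R^n$. As consequences, the maximal inequality implies
L\'evy's tail inequality with every dilation larger than one, and Chevet type
bounds for Gaussian and Bernoulli processes hold with leading constant
arbitrarily close to one. The proof is based on a differential inequality and
needs no assumption on covering numbers.
\end{abstract}

\section{Introduction}

Throughout, $I$ is a countable set, $U$ is a nonempty subset of $[-1,1]^I$ and
$(\varepsilon_i)_{i\in I}$ are independent symmetric signs. Sums over $I$ have
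finitely many nonzero terms, and functions on $\{-1,1\}^I$ depend on finitely
many coordinates. We write $|\cdot|$ for the Euclidean norm, $\gamma_n$ for the
standard Gaussian measure on $\R^n$ and $G$ for a vector with law $\gamma_n$.
The letter $C$ stands for absolute constants.

The set $U$ \emph{satisfies the maximal inequality} if there is $K<\infty$ such
that
\begin{equation}\label{max}
\E\sup_{u\in U}\Big\|\sum_{i\in I}u_iX_i\Big\|\le K\,\E\Big\|\sum_{i\in I}X_i\Big\|
\end{equation}
for all independent symmetric vectors $X_i$ in any real separable Banach space.
Real summands show that $K$ is at least
\[
R(U)=\sup_{|a|\le1}\E\sup_{u\in U}\sum_{i\in I}a_iu_i\varepsilon_i .
\]

For indicators of a VC class of sets, the Gaussian form of (\ref{max}) goes back
to Krawczyk and Lata{\l}a \cite{Kra,Lat}. The general form was obtained by
Bednorz and Lata{\l}a \cite{BL} from their Bernoulli Theorem. Bednorz
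\cite[Section 4]{Bed} considered real multipliers. Using the entropy bound of
\cite{MV}, he proved (\ref{max}) under the condition
\begin{equation}\label{shat}
\int_0^1\sqrt{\mathrm{vc}(U,\delta)\log(2/\delta)}\,d\delta<\infty
\end{equation}
on the shattering dimension, and he asked for a characterization. He also showed
that (\ref{max}) implies a comparison of tails, in which the level is multiplied
by a large constant.

These arguments write the norm as a supremum of linear forms and study a process
on a product index set. We ask whether the norm plays any role at all. For
$u\in[-1,1]^I$ let $\xi_i$ be independent signs with $\E\xi_i=u_i$, and put
\[
N_uf(x)=\E f\big((\xi_ix_i)_{i\in I}\big),\qquad x\in\{-1,1\}^I .
\]
Thus $N_uf(x)$ is the multilinear extension of $f$ evaluated at $(u_ix_i)$. If
$f(x)=\|\sum x_iv_i\|$, then $N_{\rho u}f(x)\ge\rho\|\sum u_ix_iv_i\|$ for
$0<\rho\le1$, by convexity. Let $K_p(U,\rho)$ be the best constant in
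\[
\Big\|\sup_{u\in U}|N_{\rho u}f|\Big\|_p\le K_p(U,\rho)\|f\|_p ,
\]
where $f$ is now an \emph{arbitrary} real function of the signs. For which $U$,
$p$ and $\rho$ is this constant finite? For $p>1$ and $\rho<1$, the answer is
decided by real linear forms alone.

\begin{thm}\label{thm:B}
For every $U\subset[-1,1]^I$, $1<p<\infty$ and $0<\rho<1$,
\[
\frac{\rho^2R(U)^2}{2p}\le\log K_p(U,\rho)\le
\frac{360\,p}{(p-1)^2}\cdot\frac{\rho^2R(U)^2}{(1-\rho)^8}.
\]
\end{thm}

The theorem is a consequence of a Gaussian result in which the multipliers are
matrices that need not commute. For an $n\times n$ matrix $M$ of operator norm at
most one, the Mehler operator is
\[
P_Mf(x)=\E f\big(Mx+(\Id-MM^*)^{1/2}G\big).
\]
Given a nonempty countable family $\M$ of such contractions, put
\[
R(\M)=\sup_{|a|\le1}\E\sup_{M\in\M}\langle a,MG\rangle ,
\]
and let $K_p(\M,\rho)$ be the norm of
$f\mapsto\sup_{M\in\M}|P_{\rho M}f|$ on $L_p(\gamma_n)$.

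\begin{thm}\label{thm:G}
For every such family $\M$, $1<p<\infty$ and $0<\rho<1$,
\[
\frac{\rho^2R(\M)^2}{2p}\le\log K_p(\M,\rho)\le
\frac{144\,p}{(p-1)^2}\cdot\frac{\rho^2R(\M)^2}{(1-\rho)^4}.
\]
\end{thm}

For $p\ge2$ and $\rho\le1/2$, both theorems determine the logarithm of the norm
up to an absolute factor, for each individual family. Returning to sums of
vectors, we obtain the following.

\begin{thm}\label{thm:char}
For $U\subset[-1,1]^I$ the following conditions are equivalent.
\begin{enumerate}
\item[(i)] $R(U)<\infty$.
\item[(ii)] $U$ satisfies the maximal inequality (\ref{max}).
\item[(iii)] For every $\eta>0$ there is $K_\eta<\infty$ such that, for all $X_i$
as in (\ref{max}) and all $\lambda>0$,
\begin{equation}\label{levy}
\PP\Big(\sup_{u\in U}\Big\|\sum_{i}u_iX_i\Big\|>(1+\eta)\lambda\Big)
\le K_\eta\,\PP\Big(\Big\|\sum_{i}X_i\Big\|>\lambda\Big).
\end{equation}
\item[(iv)] $K_p(U,\rho)<\infty$ for all $1<p<\infty$ and $0<\rho<1$.
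\end{enumerate}
The best constant in (\ref{max}) is $R(U)+\sup_{u\in U}\|u\|_\infty$ up to an
absolute factor. For $\eta\le1$ one can take
$K_\eta=C\eta^{-2}\exp(C\eta^{-8}R(U)^2)$.
\end{thm}

Condition (i) is strictly weaker than (\ref{shat}), and it cannot be expressed
through the shattering dimension (Remark \ref{rem:shat}). We do not claim that
the powers of $1-\rho$ and $\eta$ are optimal. However, $K_\eta$ can be
exponentially large in $1/\eta$ for classes with $R(U)\le1$, and (iv) may fail
for $\rho=1$ (Remark \ref{rem:dil}).

The closest earlier result is Maurer's chain rule \cite{Mau}. For a bounded set
$T\subset\R^n$ write $\sigma(T)=\sup_{t\in T}|t|$. The linear case of the chain
rule states that, for symmetric $T$,
\begin{equation}\label{maurer}
\E\sup_{M\in\M}\sup_{t\in T}\langle t,MG\rangle\le
C\,\E\sup_{t\in T}\langle t,G\rangle+C\,R(\M)\sigma(T).
\end{equation}
It is proved with the majorizing measure theorem; see also
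\cite[Lemma 2.1]{BMM}, and \cite{CR} for a Bernoulli chain rule. The equivalence
of (i) and (ii), which answers the question in \cite{Bed}, could also be obtained
by combining (\ref{maurer}) with the Bernoulli Theorem. That route applies only
to suprema of linear forms and loses a constant factor in the main term, so it
gives neither (iii) nor (iv). Our proof uses neither of these two deep theorems,
and it replaces the first constant in (\ref{maurer}) by $1+\eta$
(Corollary \ref{cor:chain}). For multiples of the identity, Theorem \ref{thm:G}
concerns the Ornstein--Uhlenbeck semigroup, whose maximal operator is bounded by
Stein's theorem \cite{St}.

The method is as follows. We pass to the dual inequality and raise the squared
correlation $s$ from $0$ to $\rho^2$. The rate at which the norm grows is bounded
by $R(\M)$ together with the gain from one more noisy observation of the Gaussian
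vector. This gives a differential inequality in two variables, which we solve by
the comparison argument familiar from Hamilton--Jacobi equations. Two other ideas
are borrowed. To reach all $p>1$ we stretch the F\"ollmer drift of a
semi-log-convex density, as Eldan and Lee did in \cite{EL}. To pass to signs we
use the sine substitution from Krivine's proof of Grothendieck's inequality
\cite{Kri}.

\section{Upper bounds}

Call a function on $\R^n$ \emph{regular} if it is smooth, bounded below by a
positive constant, and bounded together with each of its derivatives. We begin
with a transport inequality for densities that are nearly log-convex.

\begin{lem}\label{lem:tr}
Let $q>1$ and $0\le\beta<1/(q-1)$. Suppose that $h$ is regular,
$\int h\,d\gamma_n=1$ and $\log h(x)+\beta|x|^2/2$ is convex. Then for every
$1$-Lipschitz function $\varphi$,
\[
\int\varphi h\,d\gamma_n\le\int\varphi\,d\gamma_n+
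\left(\frac{2\log\int h^q\,d\gamma_n}{q(q-1)(1-\beta(q-1))}\right)^{1/2}.
\]
\end{lem}

\begin{proof}
We use F\"ollmer's construction, see \cite{Leh}. Let $B$ be a standard Brownian
motion in $\R^n$, put $\psi(t,x)=\log\E h(x+\sqrt{1-t}\,G)$, and solve
\[
dX_t=dB_t+v_t\,dt,\qquad v_t=\nabla\psi(t,X_t),\qquad X_0=0,\quad 0\le t\le1.
\]
The function $\nabla\psi$ is bounded and Lipschitz in $x$. Since
$\partial_t\psi+\frac12\Delta\psi+\frac12|\nabla\psi|^2=0$ and $\psi(0,0)=0$,
It\^o's formula shows that $v$ is a martingale and that
\[
\log h(X_1)=\int_0^1\langle v_t,dB_t\rangle+\frac12\int_0^1|v_t|^2dt .
\]
By Girsanov's theorem, $X_1$ has law $h\,d\gamma_n$. Put $V=\int_0^1v_t\,dt$ and
$D=\frac12\E\int_0^1|v_t|^2dt$. As $v_1=\nabla\log h(X_1)$, we have
\[
\E\log h(X_1)=D,\qquad \E\langle\nabla\log h(X_1),V\rangle=2D,\qquad
\E|V|^2\le2D .
\]
In particular,
\begin{equation}\label{T1}
\int\varphi h\,d\gamma_n-\int\varphi\,d\gamma_n
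=\E\big(\varphi(B_1+V)-\varphi(B_1)\big)\le\sqrt{2D}.
\end{equation}

Now apply Girsanov's theorem to the drift $qv$, and then Jensen's inequality:
\[
\log\int h^q\,d\gamma_n\ge q\,\E\log h(B_1+qV)-q^2D .
\]
Since $B_1+qV=X_1+(q-1)V$, the convexity assumption gives
\[
\E\log h(B_1+qV)\ge D+2(q-1)D-\beta(q-1)^2D .
\]
Hence $\log\int h^q\,d\gamma_n\ge q(q-1)(1-\beta(q-1))D$. Substituting this into
(\ref{T1}) proves the lemma.
\end{proof}

For the rest of this section fix $q>1$ and a finite family $\M$ of contractions,
and write $R=R(\M)$. Let $w_M$, $M\in\M$, be regular functions with
$\|\sum_Mw_M\|_q=1$. For $s,t\ge0$ with $s+t<1$ define
\[
\Sigma_M(s,t)=(1-t)\Id-sM^*M\succeq(1-s-t)\Id ,
\]
\[
\nu_{s,t}(y,z)=\sum_{M\in\M}\E\,w_M\big(\sqrt s\,M^*y+z+\Sigma_M(s,t)^{1/2}G\big),
\qquad y,z\in\R^n .
\]
With $Y,Z$ independent standard Gaussian vectors, put
\[
\Phi(s,t)=\log\E\,\nu_{s,t}(Y,\sqrt t\,Z)^q .
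\]
The function $\Phi$ is bounded and continuous, and it is differentiable in $s$
for $s>0$. By the definition and Jensen's inequality,
\begin{equation}\label{bdry}
\Phi(s,0)=q\log\Big\|\sum_MP_{\sqrt sM^*}w_M\Big\|_q,\qquad \Phi(0,t)\le0 .
\end{equation}
The next lemma bounds the growth of $\Phi$ in $s$ by its growth in $t$.

\begin{lem}\label{lem:HJ}
If $s>0$, $t\ge0$, $\delta>0$ and $s+t+q\delta<1$, then
$\partial_s\Phi(s,t)\ge0$ and
\[
\sqrt{\delta\,\partial_s\Phi(s,t)}\le\sqrt{\frac{q(q-1)}2}\,R+
\left(\frac{1-s-t-\delta}{1-s-t-q\delta}
\big(\Phi(s,t+\delta)-\Phi(s,t)\big)\right)^{1/2}.
\]
\end{lem}

\begin{proof}
Write $\nu=\nu_{s,t}$. Let $\widetilde\E$ denote integration in $(y,z)$ against
the probability measure whose density with respect to the law of
$(Y,\sqrt tZ)$ is proportional to $\nu^q$. Adding covariances, we find that for
$0<\theta\le1$
\[
\nu_{\theta^2s,t}(y,z)=\E\,\nu_{s,t}\big(\theta y+\sqrt{1-\theta^2}\,G,z\big).
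\]
Therefore $-2s\,\partial_s\nu=\Delta_y\nu-\langle y,\nabla_y\nu\rangle$, and
Gaussian integration by parts yields
\begin{equation}\label{fisher}
\partial_s\Phi(s,t)=\frac{q(q-1)}{2s}\,\widetilde\E|\nabla_y\log\nu|^2 .
\end{equation}

We estimate the gradient at a fixed point $(y,z)$. Define
\[
h_M(x)=\frac1{\nu(y,z)}\,
\E\,w_M\big(\sqrt s\,M^*y+z+\sqrt\delta\,x+\Sigma_M(s,t+\delta)^{1/2}G\big),
\]
\[
h(x)=\sum_Mh_M(x)=\frac{\nu_{s,t+\delta}(y,z+\sqrt\delta\,x)}{\nu(y,z)} .
\]
The function $h$ is regular, and $\int h\,d\gamma_n=1$ because
$\Sigma_M(s,t+\delta)+\delta\Id=\Sigma_M(s,t)$. For $|a|\le1$, the same identity
and integration by parts give
\begin{align}
\langle a,\nabla_y\log\nu(y,z)\rangle
&=\sqrt{\frac s\delta}\sum_M\int\langle M^*a,\nabla h_M\rangle\,d\gamma_n\nonumber\\
&=\sqrt{\frac s\delta}\sum_M\int\langle a,Mx\rangle h_M(x)\,d\gamma_n(x)
\le\sqrt{\frac s\delta}\int\varphi_ah\,d\gamma_n,\label{grad}
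\end{align}
where $\varphi_a(x)=\max_M\langle a,Mx\rangle$. The function $\varphi_a$ is
$1$-Lipschitz and its mean is at most $R$.

Put $b=1-s-t-\delta$. All the matrices $\Sigma_M(s,t+\delta)$ dominate $b\,\Id$,
so $h(x)=\E H(\sqrt\delta x+\sqrt b\,G)$ for a positive bounded function $H$.
Consequently $h(x)e^{\delta|x|^2/(2b)}$ is the Laplace transform of a positive
measure, and hence log-convex. We may thus apply Lemma \ref{lem:tr} with
$\beta=\delta/b$, for which
\[
1-\beta(q-1)=\frac{1-s-t-q\delta}{1-s-t-\delta}>0 .
\]
Taking the supremum over $a$ in (\ref{grad}), we obtain
\[
\sqrt{\frac{\delta\,q(q-1)}{2s}}\,|\nabla_y\log\nu(y,z)|\le
\sqrt{\frac{q(q-1)}2}\,R+
\left(\frac{\log\int h^q\,d\gamma_n}{1-\beta(q-1)}\right)^{1/2}.
\]
Take $L_2$ norms with respect to $\widetilde\E$ and use (\ref{fisher}). The lemma
follows, since by Jensen's inequality
\[
\widetilde\E\log\int h^q\,d\gamma_n\le\log\widetilde\E\int h^q\,d\gamma_n
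=\Phi(s,t+\delta)-\Phi(s,t).\qedhere
\]
\end{proof}

We can now prove the main estimate, in its dual form.

\begin{thm}\label{thm:dual}
Let $\M$ be a finite family of contractions, $q>1$ and $0<\rho<1$. For all
nonnegative $w_M\in L_q(\gamma_n)$,
\[
\Big\|\sum_{M\in\M}P_{\rho M^*}w_M\Big\|_q\le
\exp\left(144\,q(q-1)\frac{\rho^2R(\M)^2}{(1-\rho)^4}\right)
\Big\|\sum_{M\in\M}w_M\Big\|_q .
\]
\end{thm}

\begin{proof}
Each $P_{\rho M^*}$ is a contraction of $L_q(\gamma_n)$. By approximation and
homogeneity we may therefore assume that the $w_M$ are regular and
$\|\sum w_M\|_q=1$. Put
\[
\alpha=\frac{1-\rho}4,\qquad\kappa=(1+2\alpha)^2,\qquad
\Lambda_0=\frac{q^2(q-1)R^2}{2\alpha^3},
\]
and fix $\Lambda>\Lambda_0$. On the triangle
$\{s,t\ge0,\ \kappa s+t<1\}$ consider
\[
\Psi(s,t)=\Phi(s,t)+\Lambda\log(1-\kappa s-t).
\]
Since $\Phi$ is bounded and continuous, $\Psi$ attains its maximum at some point
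$(s,t)$. We claim that $s=0$.

Suppose that $s>0$. Let $r=1-\kappa s-t$ and $\delta=\alpha r/q$. The point
$(s,t+\delta)$ lies in the triangle, so by maximality
\[
\partial_s\Phi(s,t)=\frac{\kappa\Lambda}r,\qquad
\Phi(s,t+\delta)-\Phi(s,t)\le\Lambda\log\frac r{r-\delta}
\le\frac{\Lambda\delta}{r-\delta}.
\]
Moreover $1-s-t\ge r>q\delta$, and so
\[
\frac{1-s-t-\delta}{1-s-t-q\delta}\le\frac{r-\delta}{r-q\delta}
=\frac{r-\delta}{(1-\alpha)r}.
\]
Insert these bounds into Lemma \ref{lem:HJ} and divide by
$\sqrt{\delta/r}=\sqrt{\alpha/q}$. This gives
\[
(1+2\alpha)\sqrt\Lambda\le\sqrt{\frac{q^2(q-1)}{2\alpha}}\,R
+\sqrt{\frac\Lambda{1-\alpha}}
\le\alpha\sqrt{\Lambda_0}+(1+\alpha)\sqrt\Lambda ,
\]
where we used $\alpha\le1/4$. Hence $\Lambda\le\Lambda_0$, a contradiction.

By the claim and (\ref{bdry}), $\Psi\le0$ on the whole triangle. Note that
$\kappa\le9/4$ and $\sqrt\kappa\,\rho\le(1+\rho)/2$, so that
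$1-\kappa\rho^2\ge(1-\rho)/2$. Letting $\Lambda\downarrow\Lambda_0$, we get
\[
\frac{\Phi(\rho^2,0)}q\le\frac{\Lambda_0}q\log\frac1{1-\kappa\rho^2}
\le\frac{32\,q(q-1)R^2}{(1-\rho)^3}\cdot\frac{9\rho^2}{2(1-\rho)} .
\]
In view of (\ref{bdry}), this is the assertion.
\end{proof}

\section{Gaussian case}

If $X,Y$ are jointly Gaussian vectors with law $\gamma_n$ and $\E YX^*=M$, then
$P_Mf(X)=\E(f(Y)\mid X)$. In particular, the adjoint of $P_M$ is $P_{M^*}$.

\begin{proof}[Proof of Theorem \ref{thm:G}]
By monotone convergence we may assume that $\M$ is finite. Let $f\ge0$,
$F=\max_MP_{\rho M}f$ and $q=p/(p-1)$. Choose $W\ge0$ with $\|W\|_q=1$ and
$\int WF\,d\gamma_n=\|F\|_p$. Choose also a measurable partition $(A_M)$ of
$\R^n$ such that $F=P_{\rho M}f$ on $A_M$. Then
\[
\|F\|_p=\int f\sum_MP_{\rho M^*}(W1_{A_M})\,d\gamma_n .
\]
H\"older's inequality and Theorem \ref{thm:dual} give the upper bound, since
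$q(q-1)=p/(p-1)^2$.

For the lower bound take $f(x)=e^{\theta\langle a,x\rangle}$ with $|a|\le1$ and
$\theta>0$. We have $\|f\|_p\le e^{p\theta^2/2}$. By Jensen's inequality,
$P_{\rho M}f(x)\ge e^{\theta\rho\langle a,Mx\rangle}$, and a second application
of it yields
\[
\log K_p(\M,\rho)\ge\theta\rho\,\E\sup_M\langle a,MG\rangle-p\theta^2/2 .
\]
It remains to optimize over $a$ and $\theta$.
\end{proof}

Applied to convex functions, the theorem gives (\ref{maurer}) with leading
constant $1+\eta$. No constant below $1$ is possible, as $\M=\{\Id\}$ shows.

\begin{cor}\label{cor:chain}
For a countable family $\M$ of contractions, a bounded set $T\subset\R^n$ and
$0<\eta\le1$,
\[
\E\sup_{M\in\M}\sup_{t\in T}\langle t,MG\rangle\le
(1+\eta)\,\E\sup_{t\in T}\langle t,G\rangle+\frac{136}{\eta^2}R(\M)\sigma(T).
\]
\end{cor}

\begin{proof}
Let $\rho=1/(1+\eta)$, $\varphi(x)=\sup_{t\in T}\langle t,x\rangle$ and
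$f=e^{\theta\varphi}$ with $\theta>0$. As $f$ is convex,
$P_{\rho M}f(x)\ge e^{\theta\rho\varphi(Mx)}$. Gaussian concentration gives
$\log\|f\|_2\le\theta\E\varphi(G)+\theta^2\sigma(T)^2$. Therefore
\[
\theta\rho\,\E\sup_M\varphi(MG)\le
\log K_2(\M,\rho)+\theta\E\varphi(G)+\theta^2\sigma(T)^2 .
\]
Optimizing over $\theta$, we obtain
\[
\rho\,\E\sup_M\varphi(MG)\le\E\varphi(G)+2\sigma(T)\sqrt{\log K_2(\M,\rho)} .
\]
Now use Theorem \ref{thm:G}, together with $1-\rho\ge\eta/2$ and
$2\sqrt{288}\le34$.
\end{proof}

Applied to indicators, it shows that the complement of a convex set has a
controlled preimage under the whole family.

\begin{cor}
For a countable family $\M$ of contractions, a closed convex set $A\subset\R^n$
and $0<\rho<1$,
\[
\PP(\rho MG\notin A\text{ for some }M\in\M)\le
4\exp\left(\frac{576\rho^2R(\M)^2}{(1-\rho)^4}\right)\PP(G\notin A).
\]
\end{cor}

\begin{proof}
If $\rho Mx\notin A$, then some closed half-space with $\rho Mx$ on its boundary
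is disjoint from $A$. Hence $P_{\rho M}1_{A^c}(x)\ge1/2$. Apply Chebyshev's
inequality and Theorem \ref{thm:G} with $p=2$.
\end{proof}

\section{Bernoulli case}

In the proofs we may take $I=\{1,\dots,n\}$, and by continuity we may take $U$
countable. We use two standard facts due to Talagrand. The first is the
contraction principle (see \cite[Theorem 2.2]{BL}): if the functions $\phi_i$ are
$1$-Lipschitz, then
\begin{equation}\label{contr}
\E\sup_{u\in U}\sum_ia_i\phi_i(u_i)\varepsilon_i\le
\E\sup_{u\in U}\sum_ia_iu_i\varepsilon_i .
\end{equation}
The second is concentration (see \cite[Theorem 2.5]{BL}): the variable
$S=\sup_{t\in T}\sum t_i\varepsilon_i$ satisfies
\begin{equation}\label{conc}
\log\E e^{\theta S}\le\theta\,\E S+C\theta^2\sigma(T)^2,\qquad\theta>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Put $\rho'=\sin(\pi\rho/2)$, and let $\M$ consist of the contractions
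\[
M_u=\frac1{\rho'}\,\mathrm{diag}\big(\sin(\pi\rho u_i/2)\big)_{i\le n},
\qquad u\in U .
\]
If two standard normal variables are jointly Gaussian with correlation $c$, their
signs have correlation $\frac2\pi\arcsin c$. Hence, with
$\tilde f(x)=f(\sgn x)$ and the sign taken coordinatewise,
\[
N_{\rho u}f(\sgn G)=\E\big(P_{\rho'M_u}\tilde f(G)\bigm|\sgn G\big).
\]
By Jensen's inequality, $K_p(U,\rho)\le K_p(\M,\rho')$.

Write $G=(\varepsilon_i|g_i|)$ and apply (\ref{contr}) conditionally on the
$|g_i|$. For $|a|\le1$ this gives
\[
\rho'\,\E\sup_u\langle a,M_uG\rangle\le
\frac{\pi\rho}2R(U)\,\E\Big(\sum_ia_i^2g_i^2\Big)^{1/2}\le\frac{\pi\rho}2R(U).
\]
Also $1-\rho'=2\sin^2(\pi(1-\rho)/4)\ge(1-\rho)^2$. The upper bound now follows
from Theorem \ref{thm:G}, because $36\pi^2\le360$.

For the lower bound take $f(x)=e^{\theta\langle a,x\rangle}$ with $|a|\le1$.
Again $\|f\|_p\le e^{p\theta^2/2}$ and
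$N_{\rho u}f(x)\ge\exp(\theta\rho\sum a_iu_ix_i)$, and we conclude as in the
Gaussian case.
\end{proof}

For processes on the product $U\times T$ we get the following bound.

\begin{cor}\label{cor:prod}
For $U\subset[-1,1]^n$, a bounded set $T\subset\R^n$ and $0<\eta\le1$,
\[
\E\sup_{u\in U}\sup_{t\in T}\sum_iu_it_i\varepsilon_i\le
(1+\eta)\,\E\sup_{t\in T}\sum_it_i\varepsilon_i+\frac C{\eta^4}R(U)\sigma(T).
\]
\end{cor}

\begin{proof}
Take $\rho$, $\varphi$ and $f$ as in the proof of Corollary \ref{cor:chain}. By
convexity, $N_{\rho u}f(x)\ge e^{\theta\rho\varphi(ux)}$, where $ux=(u_ix_i)$.
Using (\ref{conc}) and optimizing over $\theta$, we get
\[
\rho\,\E\sup_u\varphi(u\varepsilon)\le
\E\varphi(\varepsilon)+C\sigma(T)\sqrt{\log K_2(U,\rho)} .
\]
Theorem \ref{thm:B} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The equivalence of (i) and (iv) is contained in Theorem \ref{thm:B}. Integration
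shows that (iii) implies (ii). Taking $X_i=a_i\varepsilon_i$ in (\ref{max}) gives
$K\ge R(U)$ and $K\ge\sup_u\|u\|_\infty$, so (ii) implies (i).

Assume (i). The sequence $(X_i)$ has the same law as $(\varepsilon_iX_i)$, so by
conditioning it is enough to treat $X_i=\varepsilon_iv_i$ with fixed vectors
$v_i$. Let $T=\{(v^*(v_i))_i:\|v^*\|\le1\}$. By Khintchine's inequality,
$\sigma(T)\le C\E\|\sum\varepsilon_iv_i\|$. Unless $U=\{0\}$, apply Corollary
\ref{cor:prod} with $\eta=1$ to the set $U/\sup_u\|u\|_\infty$. This gives
(\ref{max}) with $K\le2\sup_u\|u\|_\infty+CR(U)$.

It remains to prove (iii). Put $\rho=1/(1+\eta)$. Let $\xi_i$ be independent
signs with $|\E\xi_i|\le\rho$, and let $Z=\sum c_i(\xi_i-\E\xi_i)$ with real
$c_i$. We first check that
\begin{equation}\label{anti}
\PP(Z\ge0)\ge(1-\rho^2)/16 .
\end{equation}
Each $\zeta_i=\xi_i-\E\xi_i$ satisfies
$\E\zeta_i^4\le4\E\zeta_i^2\le4(1-\rho^2)^{-1}(\E\zeta_i^2)^2$. Hence
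$\|Z\|_4^4\le4(1-\rho^2)^{-1}\|Z\|_2^4$. If $Z$ is not identically zero, then by
H\"older's inequality
\[
\frac{\|Z\|_2^3}{\|Z\|_4^2}\le\E|Z|=2\E Z_+\le2\|Z\|_2\,\PP(Z\ge0)^{1/2},
\]
and (\ref{anti}) follows.

Let $f$ be the indicator of $\{x:\|\sum x_iv_i\|>\lambda\}$. Suppose that
$\rho\|\sum u_ix_iv_i\|>\lambda$ for some $u\in U$, and let $v^*$ be a norming
functional for this sum. If $\E\xi_i=\rho u_i$, the mean of
$v^*(\sum\xi_ix_iv_i)$ exceeds $\lambda$. By (\ref{anti}),
$N_{\rho u}f(x)\ge(1-\rho^2)/16$. Chebyshev's inequality now gives (\ref{levy})
with
\[
K_\eta=\frac{256\,K_2(U,\rho)^2}{(1-\rho^2)^2},
\]
and Theorem \ref{thm:B} yields the stated bound.
\end{proof}

Let us compare (i) with (\ref{shat}). A set $B\subset I$ is $\delta$-shattered by
$U$ if there are levels $(c_i)_{i\in B}$ such that, for each $A\subset B$, some
$u\in U$ has $u_i\le c_i$ on $A$ and $u_i\ge c_i+\delta$ on $B\setminus A$. The
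number $\mathrm{vc}(U,\delta)$ is the largest size of such a set.

\begin{rem}\label{rem:shat}
There are two convex symmetric sets with the same shattering dimension at every
scale, exactly one of which satisfies the maximal inequality. Neither satisfies
(\ref{shat}).
\end{rem}

\begin{proof}
Let $I=\{1,2,\dots\}$, let $U_1$ be the unit ball of $\ell^2$ and let
$U_2=\prod_i[-i^{-1/2},i^{-1/2}]$. A set $B$ is $\delta$-shattered by $U_1$
exactly when $|B|\le4/\delta^2$, and by $U_2$ exactly when
$\max B\le4/\delta^2$. So both dimensions equal $\lfloor4/\delta^2\rfloor$, and
the integral in (\ref{shat}) diverges. On the other hand, $R(U_1)=1$ and
$R(U_2)^2=\sum_i1/i=\infty$.
\end{proof}

More generally, let $e_i$ be vectors in the unit ball of a Hilbert space and let
$\phi_i:\R\to[-1,1]$ be $1$-Lipschitz. By (\ref{contr}), the class
$U=\{(\phi_i(\langle x,e_i\rangle))_i:\|x\|\le1\}$ has $R(U)\le1$. Theorem
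\ref{thm:char} thus applies to all these classes with the same constants.

\begin{rem}\label{rem:dil}
For each $0<\eta\le1/8$ there is a class with $R(U)\le1$ for which (\ref{levy})
requires $K_\eta\ge2^{1/(32\eta)-3}$. There is also a class with $R(U)\le1$ and
$K_p(U,1)=\infty$ for all $p<\infty$.
\end{rem}

\begin{proof}
Take $n=\lfloor(4\eta)^{-2}\rfloor$ and $U=[1-8\eta,1]^n$, so that
$R(U)=4\eta\sqrt n\le1$. With $S=\sum\varepsilon_i$ we have
$\sup_u\sum u_i\varepsilon_i=S+4\eta(n-S)$. This exceeds $(1+\eta)n/2$ whenever
$S>n/2-\eta n$. For each value $j\ge n/3+2$ of $S$,
\[
\frac{\PP(S=j-2)}{\PP(S=j)}=\frac{n+j}{n-j+2}\ge2 .
\]
Therefore
$\PP(S>n/2-\eta n)\ge2^{\lfloor\eta n/2\rfloor-1}\PP(|S|>n/2)$, which gives the
first assertion.

For the second, let $U$ consist of the indicators of complements of singletons in
$I=\{1,2,\dots\}$. Then $R(U)\le1$. Let $f$ be the indicator of
$\{x_1=\dots=x_n=1\}$. We have $\sup_uN_uf(x)\ge1/2$ whenever exactly one of
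$x_1,\dots,x_n$ is negative. Hence $K_p(U,1)\ge n^{1/p}/2$ for every $n$.
\end{proof}

\section{Applications}

We start with polynomials. For a chaos of order $k$, decoupling followed by $k$
applications of (\ref{max}) gives a constant exponential in $k$. In fact the
growth is subexponential for every class that satisfies (\ref{max}).

\begin{cor}
Let $F(x)=\sum_{|S|=k}v_S\prod_{i\in S}x_i$ have coefficients in a Banach space,
and let $R=\max\{R(U),1\}$. If $k\ge R^2$, then
\[
\E\sup_{u\in U}\|F(u\varepsilon)\|^2\le
\exp\big(CR^{2/9}k^{8/9}\big)\,\E\|F(\varepsilon)\|^2 .
\]
\end{cor}

\begin{proof}
For $f=\|F\|$ we have $N_{\rho u}f(x)\ge\|F(\rho ux)\|=\rho^k\|F(ux)\|$. The
inequality therefore holds with the constant $\rho^{-2k}K_2(U,\rho)^2$. Choose
$1-\rho=\frac12(R^2/k)^{1/9}$ and apply Theorem \ref{thm:B}.
\end{proof}

Next we drop the symmetry. Let $X=(X_i)_{i\le n}$ have independent coordinates
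with values in arbitrary measurable spaces. Given $u\in[-1,1]^n$, form $Y$ by
keeping $X_i$ with probability $(1+u_i)/2$ and otherwise replacing it by an
independent copy, independently for each $i$. Put $Q_uf(X)=\E(f(Y)\mid X)$.

\begin{cor}\label{cor:gen}
For $U\subset[-1,1]^n$, $1<p<\infty$ and $0<\rho<1$,
\[
\Big\|\sup_{u\in U}|Q_{\rho u}f(X)|\Big\|_p\le K_p(U,\rho)\|f(X)\|_p .
\]
\end{cor}

\begin{proof}
Let $X^{1},X^{-1}$ be independent copies of $X$, independent of $\varepsilon$.
Write $X^x=(X_i^{x_i})_i$ and $F(x)=f(X^x)$. The vectors $X^\varepsilon$ and
$X^{-\varepsilon}$ are again independent copies of $X$, so
\[
Q_{\rho u}f(X^\varepsilon)=\E\big(N_{\rho u}F(\varepsilon)\bigm|X^\varepsilon\big).
\]
Use Jensen's inequality, and then the definition of $K_p(U,\rho)$ conditionally
on $X^1,X^{-1}$.
\end{proof}

For instance, let $U\subset[0,1]^I$ with $R(U)<\infty$, and let $X_i$ be
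independent centred vectors in a separable Banach space. Apply Corollary
\ref{cor:gen} to the class $2U-1$ and to $f(X)=\|\sum X_i\|$. Coordinate $i$ is
kept with probability $\rho u_i+(1-\rho)/2$, so
\[
\Big\|\sup_{u\in U}\Big\|\sum_iu_iX_i\Big\|\Big\|_p\le
\frac1\rho\Big(K_p(2U-1,\rho)+\frac{1-\rho}2\Big)\Big\|\sum_iX_i\Big\|_p .
\]
By Theorem \ref{thm:B}, the constant tends to $1$ if $p\to\infty$ and
$\rho\to1$ slowly enough, just as in Doob's inequality for partial sums.

Our last application needs the leading constant in Corollary \ref{cor:prod}. Let
$E_n=(\varepsilon_{ij})_{i,j\le n}$ be a matrix of independent symmetric signs.
Its operator norm satisfies $\E\|E_n\|=(2+o(1))\sqrt n$, by \cite{YBK} and
concentration. This bound persists even if the entries are reweighted by a
profile chosen from a given class after the matrix has been seen.

\begin{cor}
If $U_n\subset[-1,1]^{n\times n}$ and $R(U_n)=o(\sqrt n)$, then
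\[
\E\sup_{u\in U_n}\big\|(u_{ij}\varepsilon_{ij})_{i,j\le n}\big\|\le(2+o(1))\sqrt n .
\]
The assumption cannot be weakened to $R(U_n)=O(\sqrt n)$.
\end{cor}

\begin{proof}
Apply Corollary \ref{cor:prod} to $T=\{(x_iy_j):|x|=|y|=1\}$, for which
$\sigma(T)=1$, and let $\eta\to0$ slowly. For the second assertion take
$\delta=5/\sqrt n$ and $U_n=[1-2\delta,1]^{n\times n}$ with $n\ge25$. Then
$R(U_n)=5\sqrt n$. The choice $u_{ij}=1-\delta+\delta\varepsilon_{ij}$ produces
the matrix $((1-\delta)\varepsilon_{ij}+\delta)$, whose norm is at least
$5\sqrt n-\|E_n\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bed} W. Bednorz, Bounds for stochastic processes on product index
spaces, arXiv:1601.08053.

\bibitem{BL} W. Bednorz and R. Lata{\l}a, On the boundedness of Bernoulli
processes, \emph{Ann. of Math.} 180 (2014), 1167--1203; arXiv:1305.4292.

\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller, A Gaussian chain-rule proof
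of the Banach-space Hanson--Wright bound, arXiv:2609.23147.

\bibitem{CR} Y. Chu and M. Raginsky, A chain rule for the expected suprema of
Bernoulli processes, preprint, 2023.

\bibitem{EL} R. Eldan and J. R. Lee, Regularization under diffusion and
anticoncentration of the information content, \emph{Duke Math. J.} 167 (2018),
969--993.

\bibitem{Kra} L. Krawczyk, Maximal inequality for Gaussian vectors,
\emph{Bull. Polish Acad. Sci. Math.} 44 (1996).

\bibitem{Kri} J.-L. Krivine, Constantes de Grothendieck et fonctions de type
positif sur les sph\`eres, \emph{Adv. Math.} 31 (1979), 16--30.

\bibitem{Lat} R. Lata{\l}a, A note on the maximal inequalities for VC classes,
\emph{Contemp. Math.} 234 (1999), 125--134.

\bibitem{Leh} J. Lehec, Representation formula for the entropy and functional
inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013),
885--899.

\bibitem{Mau} A. Maurer, A chain rule for the expected suprema of Gaussian
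processes, in \emph{Algorithmic Learning Theory}, Lecture Notes in Comput. Sci.
8776, Springer, 2014, 245--259; arXiv:1411.2635.

\bibitem{MV} S. Mendelson and R. Vershynin, Entropy and the combinatorial
dimension, \emph{Invent. Math.} 152 (2003), 37--55.

\bibitem{St} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the
largest eigenvalue of the large dimensional sample covariance matrix,
\emph{Probab. Theory Related Fields} 78 (1988), 509--521.

\end{thebibliography}

\end{document}
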